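\documentclass[twoside,onecolumn]{article}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled]{algorithm2e}

\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\eps{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\begin{document}

\title{The Limits of Compressing Samples for Discriminant Analysis:\\ Sub-sampling Is Optimal at Every Polynomial Size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A large training set is often replaced by $m$ points per class, obtained by sub-sampling, sketching or moment matching. In a fixed dimension, designed points are known to beat random ones by a power of $m$. We show that this advantage disappears in high dimensions. For a normal class in $\R^p$ and $m$ polynomial in $p$, every set of $m$ nonnegatively weighted points misreports the error rate of some linear rule by order $\sqrt{p/m}$, and of some quadratic rule by order $\sqrt{p^2/m}$. These are the rates of uniform sub-sampling, with no logarithmic loss. Beyond polynomial sizes, the best possible saving lies between two positive powers of $\log m/\log p$. The bound for linear rules extends to every log-concave class and to the hinge and logistic losses. It also shows that embedding $\ell_2^p$ into $\ell_1^m$ with distortion $1+\eps$ requires $m\geq c\,p/\eps^2$ whenever $p\geq 1/\eps$, which matches Gordon's upper bound.
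\end{abstract}

\section{Introduction}

Linear and quadratic discriminant analysis (LDA and QDA) classify an observation by the sign of a polynomial of degree one or two in its $p$ features \citep{mardia79}. When the number $n$ of training samples is large, it is attractive to replace each class by $m\ll n$ points. The simplest replacement is a uniform sub-sample. \citet{lapanowski20} instead form sparse random sums of the samples within each class. They bound the excess error of the resulting LDA rule by order $\sqrt{p/m}$, note that sub-sampling should have the same dependence on $m$, and find that their method does better in experiments. They also discuss squashing \citep{dumouchel99}, which builds weighted synthetic points with the same moments as the data, and set it aside because of its cost.

This comparison raises a basic question. If cost is no object, how much better than a sub-sample can $m$ points per class be? If the points are used only to compute a mean and a covariance matrix, then $p+1$ of them suffice. The aim of squashing is broader: the reduced set should stand in for the data in analyses that are not specified in advance. In classification, the natural requirement of this kind is that it report the error rate of every rule correctly. For fixed $p$, designed points meet this requirement for linear rules with error $m^{-1/2-1/(2p)}$, against $m^{-1/2}$ for random points \citep{matousek95}. The known upper and lower bounds do not match in their dependence on $p$, so they leave the question unanswered when the number of features grows.

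We answer it in that regime. Put $\ell=\log m/\log p$, which is roughly the highest order up to which $m$ points can match all moments. Our contributions are as follows.
\begin{itemize}
\item For a normal class and rules of degree $r$, we prove that every compression to $m$ weighted points has error at least $\sqrt{p^r/m}$ divided by a polynomial in $\ell$. Thus sub-sampling is optimal up to a constant factor whenever $m$ is polynomial in $p$.
\item We prove that moment matching gains a positive power of $\ell$. Thus the transition to an unbounded gain occurs exactly when $m$ becomes superpolynomial.
\item We extend the bound for linear rules to every log-concave class and, up to logarithms, to every sub-Exponential class. The bound holds for each such distribution, and not only for a worst case.
\item We deduce lower bounds for the hinge and logistic losses, and determine the dependence on $\eps$ in Dvoretzky's theorem for $\ell_1^m$.
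\end{itemize}

\subsection{Related Works}

Many reduction methods aim to improve on a random sample. They include squashing \citep{dumouchel99,owen03}, support points \citep{mak18}, kernel thinning \citep{dwivedi24} and discrepancy-based coresets \citep{karnin19,tai20}. Their faster rates are proved in a fixed dimension, or for much smoother test functions than the indicator of a classification region. For example, \citet{karnin19} treat analytic functions of $v^\top x$ when both $v$ and $x$ lie in the unit ball, so that for isotropic data $v^\top x$ is typically of order $p^{-1/2}$.

For linear rules, our criterion is the halfspace discrepancy. The classical lower bounds of \citet{beck84} and \citet{alexander90} average the squared error over halfspaces. Such an average cannot give more than $m^{-1/2}$, because a random sample already attains that value. Passing a hyperplane through the $p$ heaviest points gives a bound of order $p/m$. In terms of the accuracy $\eps$, these arguments give at best $m\gtrsim 1/\eps^2+p/\eps$, while sub-sampling uses $p/\eps^2$ points. The rank theorem of \citet{alon09} gives a product bound $p/\{\eps^2\log(1/\eps)\}$ for small-bias subsets of the discrete cube. It can be applied to characteristic functions in our setting, but it then loses powers of $\log m$, and so cannot decide whether compression has an unbounded advantage. We are not aware of an earlier bound of order $p/\eps^2$ for arbitrary points and a normal or spherical distribution.

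Lower bounds for sketches and coresets usually construct a family of hard data sets and count encodings \citep{li21,huang26}. This does not apply to a single known distribution, where there is nothing to encode.

Almost isometric embeddings of $\ell_2^p$ into $\ell_1^m$ with $m$ proportional to $p$ go back to \citet{figiel77}, and \citet{gordon85} showed that $m=Cp/\eps^2$ suffices. \citet{bourgain89} proved the lower bound $c(p)\,\eps^{-2(p-1)/(p+2)}$, which describes fixed $p$ and $\eps\to0$. Our result covers the opposite regime.

\subsection{Notation}

We write $\|v\|_2$ for the Euclidean norm, and $\|A\|_{\text{op}}$ and $\|A\|_F$ for the operator and Frobenius norms. For a random variable $Z$, $\|Z\|_{L^k}=(\E|Z|^k)^{1/k}$, and $\|Z\|_{\Psi_1}$ is the sub-Exponential norm. The density of $N(0,a)$ is $\varphi_a$, and $\delta_x$ is the point mass at $x$. We abbreviate $\int f\,dP$ to $Pf$. The empirical distribution of $m$ independent draws from $P$ is $P_m$. The positive constants $c$ and $C$ may differ between occurrences. They depend only on the degree $r$ where that parameter is present, and are otherwise absolute.

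\section{Compressed Samples for Discriminant Analysis}

\subsection{Review of Discriminant Rules}

A rule of degree $r$ is given by a polynomial $f$ on $\R^p$ of degree at most $r$. It assigns $x$ to class 2 when $f(x)>0$. If the classes have distributions $P^{(1)},P^{(2)}$ and prior probabilities $\pi_1,\pi_2$, its misclassification error rate is
\begin{equation}\label{eq:risk}
R(f)=\pi_1P^{(1)}(f>0)+\pi_2P^{(2)}(f\leq0).
\end{equation}

\begin{assumption}\label{as:normal}
Each class has a normal distribution with a positive definite covariance matrix.
\end{assumption}

Under Assumption~\ref{as:normal} the Bayes rule has degree two, and it has degree one when the covariance matrices agree. Higher degrees arise from polynomial kernels.

\subsection{Compression and Its Error}

To reproduce \eqref{eq:risk} for all priors, a reduced data set must reproduce the error rate within each class. We therefore consider one class, with distribution $P$.

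\begin{definition}\label{def:compression}
A \emph{compression of size $m$} is a probability measure $\nu=\sum_{j=1}^m w_j\delta_{x_j}$, with arbitrary points $x_j$ and weights $w_j\geq0$. Its \emph{error} for rules of degree $r$, and the smallest possible error, are
$$
D_r(\nu,P):=\sup_{\deg f\leq r}|\nu(f>0)-P(f>0)|,\qquad D_r^*(m,P):=\inf_\nu D_r(\nu,P).
$$
\end{definition}

This covers sub-sampling, importance sampling, squashing and the compressed samples of \citet{lapanowski20}. The points and weights may be chosen with unlimited computation and with full knowledge of both class distributions. The error $D_r$ gives the usual coreset guarantee: if it is at most $\eps$ in both classes, then minimizing the compressed error rate over any family of rules of degree $r$ yields a rule within $2\eps$ of the best in that family.

Algorithm~\ref{alg:match} is the form of squashing that we use for upper bounds. It reweights a sub-sample to match moments, as in \citet{owen03}, using the least-squares weights of the control variate method \citep{portier19}.

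\begin{algorithm}[!t]
\caption{Moment-matched sub-sample}\label{alg:match}
\SetKwInOut{Input}{Input}
\DontPrintSemicolon
\Input{Class distribution $P$, size $m$, moment order $J$}
Let $h=(h_1,\dots,h_N)^\top$, with $h_1=1$, be an $L^2(P)$-orthonormal basis of the polynomials of degree at most $J$\;
Draw $x_1,\dots,x_m$ independently from $P$, and set $G=m^{-1}\sum_jh(x_j)h(x_j)^\top$\;
Set $w_j=m^{-1}h(x_j)^\top G^{-1}e_1$, where $e_1=(1,0,\dots,0)^\top$\;
\Return{$\nu=\sum_jw_j\delta_{x_j}$}
\end{algorithm}

\section{Error Bound of Optimal Compression}

Our main result compares the best compression with a sub-sample of the same size.

\begin{theorem}\label{thm:main}
Fix $r\geq1$, and let $P$ satisfy Assumption~\ref{as:normal}. Suppose that $p\geq C$ and $p^r\leq m\leq\exp(p^c)$, and put $\ell=\log m/\log p$. Then
\begin{equation}\label{eq:main}
\frac{c}{\ell^{\,4r+11}}\sqrt{\frac{p^r}{m}}\;\leq\; D_r^*(m,P)\;\leq\;\frac{C\sqrt{\log(2\ell)}}{\ell^{1/4}}\sqrt{\frac{p^r}{m}},
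\end{equation}
whereas a uniform sub-sample satisfies $c\sqrt{p^r/m}\leq\E D_r(P_m,P)\leq C\sqrt{p^r/m}$.
\end{theorem}

In this range, the ratio of the error of sub-sampling to the optimal error is bounded if and only if $\ell$ is bounded. We can restate the polynomial case in terms of sample size.

\begin{corollary}\label{cor:size}
Fix $r\geq 1$ and $a>0$, and let $P$ satisfy Assumption~\ref{as:normal}. For all large $p$ and $p^{-a}\leq\eps\leq c$, the smallest compression with $D_r(\nu,P)\leq\eps$ has size of order $p^r/\eps^2$, with constants depending only on $r$ and $a$.
\end{corollary}

Thus linear rules need order $p/\eps^2$ points per class, and quadratic rules need order $p^2/\eps^2$.

\begin{remark}
The lower bound also applies when the target is the training data. The sub-sampling bound and the bounded differences inequality give $D_r(P_n,P)\leq C\sqrt{p^r/n}$ with probability at least $1-e^{-p^r}$. Suppose that this event holds and that $n\geq C\ell^{8r+22}m$. By the triangle inequality, every compression of size $m$ then has $D_r(\nu,P_n)$ at least half the left side of \eqref{eq:main}.
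\end{remark}

The difficulty in the lower bound is the factor $\sqrt d$, where $d\asymp p^r$ is the number of coefficients of a rule. A typical rule need only have error $m^{-1/2}$, and we have no randomness in $\nu$ with which to locate an atypical one. We study instead the curvature of a smoothed error, as a function of the coefficient vector. Having only $m$ atoms forces the curvature matrix to have Frobenius norm at least of order $d/\sqrt m$. Having uniform error $\eps$ forces this norm to be at most of order $\eps\sqrt d$, once a few outlying atoms are deleted. Together these give $\eps\gtrsim\sqrt{d/m}$.

The second step is where logarithms have to be avoided. Finite differences along a single direction $v$ lose them, because $v^\top x$ ranges over an interval whose length grows with $m$. We instead perturb the coefficients by Gaussian noise whose covariance $A$ is spread over a large subspace. A point $x$ then receives noise of variance $x^\top Ax$, which is nearly the same for most points. An extrapolation formula of order $O(\ell)$ is therefore accurate enough. Its remainder is controlled by a nonnegative combination of smoothed rules, and this lets us transfer the bound on the remainder from $P$ to $\nu$.

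\section{Extensions}

\subsection{Non-normal Classes}

The lower bound uses only moment conditions, and it holds for a weaker notion of error. For $a>0$ and $Z\sim N(0,1)$, let
\begin{equation}\label{eq:K}
K_a(s):=\int_a^{a+1}\varphi_\sigma(s)\,d\sigma=\E|s+\sqrt{a+1}\,Z|-\E|s+\sqrt a\,Z|.
\end{equation}
The second equality holds because the derivative of $\E|s+\sqrt\sigma Z|$ in $\sigma$ is $\varphi_\sigma(s)$.

\begin{definition}
For probability measures $\nu$ and $P$ on $\R^d$, the \emph{smoothed error} is
$$
S(\nu,P):=\sup_{v\in\R^d,\ 1/2\leq a\leq1}\ \frac{1}{1+\|v\|_2}\bigg|\int K_a(v^\top x)\,d(\nu-P)(x)\bigg|.
$$
\end{definition}

For $a\geq1/2$, the function $K_a$ is even, decreasing on $[0,\infty)$ and bounded by one. Hence it is a mixture of indicators of intervals $(-t,t]$ with total weight at most one, and
\begin{equation}\label{eq:SD}
S(\nu,P)\leq2D_1(\nu,P).
\end{equation}

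\begin{assumption}\label{as:moment}
The distribution $P$ on $\R^d$ has $\E xx^\top=I_d$. There are an even integer $k\geq2$ and numbers $B\geq1$ and $\eta\in[d^{-1/4},1/2]$ such that, for every orthogonal projection $\Pi$ of rank $j\geq1$,
$$
\big\|\,j^{-1}\|\Pi x\|_2^2-1\big\|_{L^k}\leq
\begin{cases}B,& j<\eta^3d,\\ B\eta,& j\geq\eta^3d.\end{cases}
$$
\end{assumption}

\begin{theorem}\label{thm:general}
There are absolute constants $c,C_0>0$ with the following property. Under Assumption~\ref{as:moment}, if $d\geq(kB)^{C_0}$ and $d\leq m\leq\eta^{-k}$, then every compression $\nu$ of size $m$ satisfies
$$
S(\nu,P)\geq\frac{c}{B^4k^{11}}\sqrt{\frac dm}.
$$
\end{theorem}

\begin{corollary}\label{cor:nonnormal}
Let $m\geq p\geq C$ and $\ell=\log m/\log p$.
\begin{itemize}
\item[(a)] If $P$ has a log-concave density on $\R^p$ or is uniform on a sphere in $\R^p$, and $m\leq\exp(p^c)$, then $D_1^*(m,P)\geq c\,\ell^{-19}\sqrt{p/m}$.
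\item[(b)] Suppose that $\E xx^\top=I_p$ and $\|v^\top x\|_{\Psi_1}\leq b$ for all unit vectors $v$, where $b\geq1$. If $p\geq(b\log m)^C$, then $D_1^*(m,P)\geq c\,b^{-8}(\log m)^{-19}\sqrt{p/m}$.
\end{itemize}
\end{corollary}

For the sphere, part (a) says that the smallest spherical cap discrepancy of polynomially many points has order $\sqrt{p/m}$.

\subsection{Other Losses and Embeddings into $\ell_1$}

Replacing the error rate by a convex surrogate does not remove the barrier.

\begin{corollary}\label{cor:loss}
Fix $a>0$, and let $p^{-a}\leq\eps\leq1/2$. Let $P$ have a log-concave density on $\R^p$, and let $\lambda(s)$ be the hinge loss $(1-s)_+$ or the logistic loss $\log(1+e^{-s})$. Suppose that a compression of size $m$ satisfies
$$
\bigg|\int\lambda(v^\top x+t)\,d(\nu-P)\bigg|\leq\eps\int\lambda(v^\top x+t)\,dP\qquad\text{for all }v\in\R^p,\ t\in\R.
$$
Then $m\geq c_a\,p/\eps^2$, where $c_a>0$ depends only on $a$.
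\end{corollary}

For the absolute loss on the sphere, no intercept is needed. This gives the following result in convex geometry.

\begin{corollary}\label{cor:l1}
Fix $a>0$, and let $p^{-a}\leq\eps\leq1/2$. If $U\in\R^{m\times p}$ satisfies
$$
(1-\eps)\|v\|_2\leq\|Uv\|_1\leq(1+\eps)\|v\|_2\qquad\text{for all }v\in\R^p,
$$
then $m\geq c_a\,p/\eps^2$.
\end{corollary}

By \citet{gordon85}, this order is attained. Equivalently, order $p/\eps^2$ line segments are necessary and sufficient for their Minkowski sum to approximate the Euclidean ball within $1\pm\eps$.

\section{Discussion}

At polynomial sizes, no weighted data set reports the error rates of discriminant rules better than a sub-sample by more than a constant factor. This is compatible with the experiments of \citet{lapanowski20}, which concern a single fitted rule that depends on the data only through two moments. Our results place no restriction on a reduced sample tailored to one fitting method. They show that a large saving for such a method cannot carry over to all rules.

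Two questions remain. First, we do not determine the exponent of $\ell$ in \eqref{eq:main}. We have not optimized the exponent or the constants in the lower bound, so it describes orders of growth and not numerical performance at a given $p$. Second, the proof uses the nonnegativity of the weights, and we do not know whether the same bound holds for signed weights.

\appendix

\section{Proofs of Theoretical Results}

We prove Theorem~\ref{thm:main} first and then the results on which it rests. Theorem~\ref{thm:general} follows from Theorems~\ref{thm:upper} and~\ref{thm:lower}, and Theorem~\ref{thm:upper} uses Lemmas~\ref{lem:extrap} and~\ref{lem:trim}. Normality enters only in Theorem~\ref{thm:match} and Lemmas~\ref{lem:features} and~\ref{lem:subsample}.

We use three standard facts.
\begin{itemize}
\item[(F1)] A polynomial $f$ of degree at most $J$ in Gaussian variables satisfies $\|f\|_{L^k}\leq(k-1)^{J/2}\|f\|_{L^2}$ for $k\geq2$ \citep[Theorem 5.10]{janson97}.
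\item[(F2)] The class $\mathcal F$ of indicators of the sets $\{f>0\}$, $\deg f\leq r$, has VC dimension at most $V=\binom{p+r}{r}$. Its $L^2$ covering number at radius $t\leq1$ is at most $(C/t)^{CV}$, under every probability measure. Consequently $\E\sup_{\chi\in\mathcal F}|(P_m-P)(\chi g)|\leq C\|g\|_{L^2}\sqrt{V/m}$ for every $g\in L^2(P)$ \citep[Theorems 2.6.4 and 2.14.1]{vdv96}.
\item[(F3)] If $x,x'$ are independent standard normal vectors, $\chi\in\mathcal F$ and $0\leq\theta\leq\pi/2$, then $\chi(x)\neq\chi(x\cos\theta+x'\sin\theta)$ with probability at most $r\theta/\pi$ \citep{kane11}.
\end{itemize}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Invertible affine maps preserve degrees, so we may take $P=N(0,I_p)$. The statement on sub-sampling is Lemma~\ref{lem:subsample}.

Let $q=\lfloor p/r\rfloor$ and $d=q^r$. Let $x^{(1)},\dots,x^{(r)}$ be disjoint blocks of $q$ coordinates of $x$, and define
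\begin{equation}\label{eq:features}
\xi(x):=x^{(1)}\otimes\cdots\otimes x^{(r)}\in\R^d.
\end{equation}
Put $k=2\lceil5\ell\rceil$ and $\eta=q^{-1/5}$. For large $p$ we have $q\geq\sqrt p$, and so $d\leq m\leq\eta^{-k}$. By Lemma~\ref{lem:features}, the law $P'$ of $\xi(x)$ satisfies Assumption~\ref{as:moment} with $B=Ck^r$. Since $\ell\leq p^c$, we also have $d\geq(kB)^{C_0}$ when $c$ is small and $p$ is large.

The image $\nu'$ under $\xi$ of any compression $\nu$ is a compression of the same size. Halfspaces in $\R^d$ pull back to rules of degree $r$. By \eqref{eq:SD} and Theorem~\ref{thm:general},
$$
D_r(\nu,P)\geq D_1(\nu',P')\geq\tfrac12S(\nu',P')\geq c\,k^{-4r-11}\sqrt{d/m}.
$$
This is the lower bound.

For the upper bound, let $J$ and $J_0$ be as in Theorem~\ref{thm:match}. Then $\ell/40-1\leq J\leq\ell$. If $J\geq J_0$, that theorem applies. Otherwise $\ell$ is bounded, and Lemma~\ref{lem:subsample} suffices.
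\end{proof}

\subsection{The Lower Bound}

Throughout this subsection $P$ and $\nu$ satisfy the hypotheses of Theorem~\ref{thm:general}, with $C_0$ large. Note that $kB\geq2$. We set
$$
\eps:=\max\{S(\nu,P),1/m\},\qquad L:=17k^2,\qquad M:=2BL,\qquad\kappa:=\varphi_2-\varphi_1.
$$
For a finitely supported measure $\nu_0$, define the curvature matrix
\begin{equation}\label{eq:H}
H(u):=\int\kappa(u^\top x)\,(xx^\top-I_d)\,d(\nu_0-P)(x),\qquad u\in\R^d.
\end{equation}
Since $\kappa=K_1''/2$, this is half the Hessian of $u\mapsto\int K_1(u^\top x)\,d(\nu_0-P)$, shifted by a multiple of $I_d$.

\begin{proof}[Proof of Theorem~\ref{thm:general}]
We first show that
\begin{equation}\label{eq:epsbound}
\eps\geq cB^{-4}k^{-11}\sqrt{d/m}.
\end{equation}
Since $m\geq d$, we may assume that $Bk^3\eps$ is below a small absolute constant. The measure $\nu_0$ of Theorem~\ref{thm:upper} then has total mass at least $7/8$. Since $\E xx^\top=I_d$, that theorem at $u=0$ gives
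$$
|\kappa(0)|\,\bigg|\int(\|x\|_2^2-d)\,d\nu_0\bigg|=|\tr H(0)|\leq\sqrt d\,\|H(0)\|_F\leq CBk^3\eps\,d.
$$
As $|\kappa(0)|>0.1$, we obtain $\int\|x\|_2^2\,d\nu_0\geq3d/4$. So Theorem~\ref{thm:lower} applies. With $u\sim N(0,(k/d)I_d)$ we have $\E\|u\|_2^2=k$, and the two theorems give
$$
\frac{c\,d^2}{k^4M^5m}\leq\E\|H(u)\|_F^2\leq CB^2k^7\eps^2d.
$$
Substituting $M=34Bk^2$ gives $\eps^2\geq cB^{-7}k^{-21}d/m$, which implies \eqref{eq:epsbound}.

The right side of \eqref{eq:epsbound} exceeds $1/m$, because $\sqrt{dm}\geq d\geq(kB)^{C_0}$. Hence $\eps=S(\nu,P)$.
\end{proof}

\begin{theorem}[Upper Bound on Curvature]\label{thm:upper}
One can delete atoms of total weight at most $140k\eps$ from $\nu$ so that the remaining measure $\nu_0$ is supported on $\{\|x\|_2^2\leq Md\}$ and
$$
\|H(u)\|_F\leq CBk^3\eps\sqrt d\,(1+\|u\|_2)\qquad\text{for all }u\in\R^d.
$$
\end{theorem}

\begin{proof}
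For a symmetric matrix $A$, let $Y_A(x)=x^\top Ax-\tr A$. Define
$$
\mathcal A:=\{A\succeq0:\ \tr A\leq1/2,\ \|Y_A\|_{L^k(P)}\leq\eta/2\}.
$$
This set is convex and contains zero, and $Y_A\geq-1/2$ everywhere for $A\in\mathcal A$. By Assumption~\ref{as:moment}, for a projection $\Pi$ of rank $j$,
\begin{equation}\label{eq:inA}
\frac{\eta_j\Pi}{2Bj}\in\mathcal A,\qquad\text{where }\eta_j:=\begin{cases}\eta,&j<\eta^3d,\\1,&j\geq\eta^3d.\end{cases}
\end{equation}

\emph{Gaussian perturbations.} Let $A\in\mathcal A$, $t\in[0,1]$ and $v\sim N(u,tA)$. Then $v^\top x\sim N(u^\top x,\,t\,x^\top Ax)$, and variances add under convolution. Therefore
$$
K_{1+tY_A(x)}(u^\top x)=\E_v\,K_{1-t\tr A}(v^\top x).
$$
Here $1-t\tr A\in[1/2,1]$ and $\E\|v\|_2\leq\|u\|_2+1$. The definition of $S$ gives
\begin{equation}\label{eq:test}
\bigg|\int K_{1+tY_A(x)}(u^\top x)\,d(\nu-P)\bigg|\leq\eps\,(2+\|u\|_2).
\end{equation}

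\emph{Tails under $\nu$.} Let $\psi$, $a_i$ and $t_i$ be as in Lemma~\ref{lem:extrap}. By part (b) of that lemma, both $\psi(y)$ and $|y|\psi(y)$ are at most $(2|y|)^k$. Since $\eta^k\leq1/m\leq\eps$, every $A\in\mathcal A$ satisfies
\begin{equation}\label{eq:underP}
\int\psi(Y_A)\,dP\leq\eps,\qquad\int|Y_A|\,\psi(Y_A)\,dP\leq\eps.
\end{equation}
Up to an additive constant, $\psi(Y_A)$ is a combination of $k$ of the integrands in \eqref{eq:test}, with $u=0$ and coefficients of size at most two. Hence
\begin{equation}\label{eq:undernu}
\int\psi(Y_A)\,d\nu\leq\eps+4k\eps\leq5k\eps.
\end{equation}
Now $\psi\geq0$, and $\psi(Y_A)\geq1/14$ when $x^\top Ax\geq L$. So $\nu(x^\top Ax\geq L)\leq\alpha:=70k\eps$ for all $A\in\mathcal A$.

\emph{Deleting atoms.} Taking $A=I_d/(2Bd)$ shows that the atoms with $\|x\|_2^2>Md$ have weight at most $\alpha$. Delete them, together with the atoms selected by Lemma~\ref{lem:trim}, and call the result $\nu_0$. The deleted weight is at most $2\alpha$.

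Let $A\in\mathcal A$. We have $|Y_A|\leq2L+(x^\top Ax-2L)_+$ and $\psi\leq1$. On the support of $\nu_0$ we have $x^\top Ax\leq2BLd\|A\|_{\text{op}}$. By \eqref{eq:undernu} and Lemma~\ref{lem:trim},
\begin{equation}\label{eq:remainder}
\begin{split}
\int|Y_A|\,\psi(Y_A)\,d\nu_0&\leq10kL\eps+\int_{2L}^\infty\nu_0(x^\top Ax\geq z)\,dz\\
&\leq10kL\eps+2\alpha L\log_+(Bd\|A\|_{\text{op}}),
\end{split}
\end{equation}
where $\log_+=\max(\log,0)$.

\emph{Eigenvalues of $H(u)$.} We have $\tr\{AH(u)\}=\int Y_A\,\kappa(u^\top x)\,d(\nu_0-P)$. Apply Lemma~\ref{lem:extrap}(c) to the integrand, with $y=Y_A(x)$ and $s=u^\top x$. The finite differences are bounded by \eqref{eq:test}. Replacing $\nu$ by $\nu_0$ there costs at most $2\alpha$, since the integrand lies in $[0,1]$. The remainder is bounded by \eqref{eq:underP} and \eqref{eq:remainder}. Thus
\begin{align*}
|\tr\{AH(u)\}|&\leq8k^2\{\eps(2+\|u\|_2)+2\alpha\}+\eps+10kL\eps+2\alpha L\log_+(Bd\|A\|_{\text{op}})\\
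&\leq Ck^3\eps\,(1+\|u\|_2)\{1+\log_+(Bd\|A\|_{\text{op}})\}.
\end{align*}
Let $\Pi$ project onto the $j$ leading eigenvectors of $H(u)$, and take $A$ from \eqref{eq:inA}. The $j$th largest eigenvalue of $H(u)$ is at most
$$
j^{-1}\tr\{\Pi H(u)\}\leq CBk^3\eps\,(1+\|u\|_2)\,\eta_j^{-1}\log(ed/j).
$$
The same bound holds for $-H(u)$. Summing the squares of the positive eigenvalues of both matrices proves the theorem, because
$$
\frac1d\sum_{j=1}^d\eta_j^{-2}\log^2\frac{ed}{j}\leq\int_0^1\log^2\frac et\,dt+\eta^{-2}\int_0^{\eta^3}\log^2\frac et\,dt\leq C.\qedhere
$$
\end{proof}

The next proof uses the nonnegativity of even powers of inner products, as in the bounds of \citet{welch74}.

\begin{theorem}[Lower Bound on Curvature]\label{thm:lower}
Let $\nu_0=\sum_{j=1}^mw_j\delta_{x_j}$ have nonnegative weights and total mass at most one. Suppose that it is supported on $\{\|x\|_2^2\leq Md\}$ and that $\int\|x\|_2^2\,d\nu_0\geq3d/4$. Then, for $u\sim N(0,(k/d)I_d)$,
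$$
\E\|H(u)\|_F^2\geq\frac{c\,d^2}{k^4M^5m}.
$$
\end{theorem}

\begin{proof}
Let $\tau=\tau(x)=k\|x\|_2^2/d$ be the variance of $u^\top x$. The degree-$k$ term in the Hermite expansion of $\kappa(u^\top x)$ is
$$
\frac{\E\kappa^{(k)}(u^\top x)}{k!}\,\tau^{k/2}\,\mathrm{He}_k\big(u^\top x/\sqrt\tau\big),
$$
where $\mathrm{He}_k$ is the monic Hermite polynomial. The term is zero if $x=0$. Since $k$ is even,
$$
\E\kappa^{(k)}(u^\top x)=\varphi_{2+\tau}^{(k)}(0)-\varphi_{1+\tau}^{(k)}(0)=\frac{(-1)^{k/2+1}(k-1)!!}{\sqrt{2\pi}}\,\beta(x),
$$
where $\beta(x):=(1+\tau)^{-(k+1)/2}-(2+\tau)^{-(k+1)/2}\in(0,1]$. The degree-$k$ terms at $x$ and $x'$ therefore have covariance $\gamma_k\beta(x)\beta(x')(k\,x^\top x'/d)^k$, with
$$
\gamma_k=\frac{\{(k-1)!!\}^2}{2\pi\,k!}=\frac1{2\pi}\binom{k}{k/2}2^{-k}\geq\frac{1}{2\pi(k+1)}.
$$
Define the tensor $T(x):=\beta(x)(k/d)^{k/2}\,x^{\otimes k}\otimes(xx^\top-I_d)$. Hermite terms of different degrees are orthogonal, so
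\begin{equation}\label{eq:chaos}
\E\|H(u)\|_F^2\geq\gamma_k\bigg\|\int T\,d\nu_0-\int T\,dP\bigg\|_F^2.
\end{equation}
We bound the two integrals using the identity
\begin{equation}\label{eq:kernel}
\langle T(x),T(x')\rangle=\beta(x)\beta(x')\Big(\frac{k\,x^\top x'}{d}\Big)^k\big\{(x^\top x')^2-\|x\|_2^2-\|x'\|_2^2+d\big\}.
\end{equation}

\emph{Diagonal terms.} Call an atom good if $\|x\|_2^2\geq d/2$. The hypotheses imply that the good atoms have total weight at least $1/(4M)$. For a good atom, $k/2\leq\tau\leq kM$. The mean value theorem gives $\beta(x)\geq(2+\tau)^{-(k+3)/2}$, and hence
$$
\|T(x)\|_F^2=\beta(x)^2\tau^k\|xx^\top-I_d\|_F^2\geq\frac{(\|x\|_2^2-1)^2}{(2+\tau)^3(1+2/\tau)^k}\geq\frac{c\,d^2}{(kM)^3}.
$$
By the Cauchy--Schwarz inequality, for an absolute constant $c_1>0$,
$$
\sum_jw_j^2\|T(x_j)\|_F^2\geq W:=\frac{c_1d^2}{k^3M^5m}.
$$

\emph{Off-diagonal terms.} For two atoms, \eqref{eq:kernel} can be negative only if $(x^\top x')^2\leq2Md$, and the factor in braces is always at least $-2Md$. The weights are nonnegative with sum at most one, so
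$$
\bigg\|\int T\,d\nu_0\bigg\|_F^2\geq W-E_1,\qquad E_1:=2Md\,\big(k\sqrt{2M/d}\big)^k.
$$

\emph{Population term.} Assumption~\ref{as:moment} gives $\E(v^\top x)^{2k}\leq(2B)^k$ for unit vectors $v$, and $\E\|x\|_2^{2k}\leq(2Bd)^k$. For independent $x,x'\sim P$ it follows that $\E(x^\top x')^{2k}\leq(4B^2d)^k$. Also $\E\|xx^\top-I_d\|_F^2\leq\E\|x\|_2^4\leq4B^2d^2$. By the Cauchy--Schwarz inequality,
$$
\bigg\|\int T\,dP\bigg\|_F^2=\E\langle T(x),T(x')\rangle\leq E_2:=4B^2d^2\,\big(2Bk/\sqrt d\big)^k.
$$

For large $C_0$, both $k\sqrt{2M}$ and $2Bk$ are at most $d^{1/8}$. Moreover $m\leq\eta^{-k}\leq d^{k/4}$ and $k\geq2$. Hence
$$
\max(E_1,E_2)\leq M^2d^2\,d^{-3k/8}\leq\frac{M^2d^2}{d^{1/4}m}\leq\frac W8,
$$
where the last step again uses $d\geq(kB)^{C_0}$. By the triangle inequality, the right side of \eqref{eq:chaos} is at least $\gamma_kW/4$.
\end{proof}

\begin{lemma}[Extrapolation]\label{lem:extrap}
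Let $k\geq2$ be even. For $i=1,\dots,k$, let $t_i=i^2/k^2$ and $a_i=\prod_{j\neq i}t_j/(t_j-t_i)$. For $y\geq-1/2$, define
$$
\psi(y):=K_1(0)-\sum_{i=1}^ka_iK_{1+t_iy}(0).
$$
\begin{itemize}
\item[(a)] We have $|a_i|\leq2$ and $\sum_i|a_i|/t_i\leq4k^2$.
\item[(b)] We have $0\leq\psi(y)\leq\min\{1,(2|y|)^k\}$, and $\psi(y)\geq1/14$ for $y\geq16k^2$.
\item[(c)] For every $s\in\R$,
$$
\bigg|\,y\,\kappa(s)-\sum_{i=1}^k\frac{a_i}{t_i}\{K_{1+t_iy}(s)-K_1(s)\}\bigg|\leq|y|\,\psi(y).
$$
\end{itemize}
\end{lemma}

\begin{proof}
Factoring $j^2-i^2$ gives $|a_i|=2(k!)^2/\{(k-i)!\,(k+i)!\}\leq2$. Also $\sum_i1/t_i\leq2k^2$. This proves (a).

For a smooth function $f$ on $[0,1]$, put
$$
\mathcal Ef:=f(0)-\sum_ia_if(t_i),\qquad
\mathcal E'f:=f'(0)-\sum_ia_i\frac{f(t_i)-f(0)}{t_i}.
$$
The first is the error at zero of Lagrange interpolation at $t_1,\dots,t_k$. The second is the same error for the function $\{f(t)-f(0)\}/t$. Since $k$ is even, they are given in terms of divided differences by
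\begin{equation}\label{eq:divided}
\mathcal Ef=t_1\cdots t_k\,f[0,t_1,\dots,t_k],\qquad\mathcal E'f=t_1\cdots t_k\,f[0,0,t_1,\dots,t_k].
\end{equation}
For $f(t)=1/(1+tz)$ with $z>-1$, this gives
\begin{equation}\label{eq:rational}
\mathcal Ef=\prod_{i=1}^k\frac{t_iz}{1+t_iz},\qquad\mathcal E'f=-z\,\mathcal Ef.
\end{equation}

Let $f_s(t)=K_{1+ty}(s)$. Then $\psi(y)=\mathcal Ef_0$ and $f_s'(0)=y\kappa(s)$. If $\vartheta$ has the arcsine law on $(0,1)$, then $(1+z)^{-1/2}=\E(1+\vartheta z)^{-1}$ for $z>-1$. Therefore
$$
f_0(t)=\int_1^2\frac{(1+ty/\sigma)^{-1/2}}{\sqrt{2\pi\sigma}}\,d\sigma=\int_0^1\frac{\mu(d\theta)}{1+\theta ty},
$$
where $\mu$ is the image under $\theta=\vartheta/\sigma$ of the product of the arcsine law and the measure $(2\pi\sigma)^{-1/2}d\sigma$ on $[1,2]$. Its total mass is $K_1(0)\in(2/7,1)$. Since $\vartheta\geq1/2$ with probability $1/2$, we have $\mu([1/4,1])\geq1/7$. By \eqref{eq:rational},
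$$
\psi(y)=\int_0^1\prod_{i=1}^k\frac{\theta t_iy}{1+\theta t_iy}\,\mu(d\theta).
$$
The factors all have the same sign, their number is even, and each has modulus at most $\min(1,2|y|)$. If $y\geq16k^2$ and $\theta\geq1/4$, the product is at least $1-\sum_i1/(\theta t_iy)\geq1/2$. This proves (b).

The second identity in \eqref{eq:rational} gives $|\mathcal E'f_0|\leq|y|\psi(y)$, which is (c) for $s=0$. For general $s$, Fourier inversion gives
$$
f_s(t)=\frac1{2\pi}\int_1^2\!\int_{\R}\cos(\omega s)\,e^{-\omega^2\sigma/2}\,e^{-\omega^2yt/2}\,d\omega\,d\sigma.
$$
By \eqref{eq:divided}, $\mathcal E'f$ has the sign of $f^{(k+1)}$ at some point of $[0,1]$. For $f(t)=e^{-\omega^2yt/2}$ this is the sign of $-y$, for every $\omega\neq0$. Apply $\mathcal E'$ under the integral and bound the cosine by one. This gives $|\mathcal E'f_s|\leq|\mathcal E'f_0|$, and proves (c).
\end{proof}

The next lemma is a finite form of the exhaustion argument of \citet{nikishin70}.

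\begin{lemma}[Trimming]\label{lem:trim}
Let $\mathcal A$ be a convex set of positive semidefinite matrices that contains zero, and let $\alpha,L>0$. Suppose that $\nu$ is a finitely supported nonnegative measure with $\nu(x^\top Ax\geq L)\leq\alpha$ for all $A\in\mathcal A$. Then one can delete atoms of total weight at most $\alpha$ so that the remaining measure $\nu'$ satisfies
$$
\nu'(x^\top Ax\geq z)\leq2\alpha L/z\qquad\text{for all }A\in\mathcal A,\ z\geq2L.
$$
\end{lemma}

\begin{proof}
As long as the conclusion fails for some pair $(A_i,z_i)$, delete the set $F_i$ of remaining atoms with $x^\top A_ix\geq z_i$. The process stops because there are finitely many atoms. Put $b_i=L/z_i\leq1/2$, so that $\nu(F_i)>2\alpha b_i$.

Suppose that $b_1+\dots+b_{j-1}<1/2$, which is true for $j=1$. Then $\sum_{i\leq j}b_i<1$, so $A=\sum_{i\leq j}b_iA_i$ belongs to $\mathcal A$. On $F_1\cup\dots\cup F_j$ we have $x^\top Ax\geq L$. Hence
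$$
2\alpha\sum_{i\leq j}b_i<\nu(F_1\cup\dots\cup F_j)\leq\alpha.
$$
This continues the induction and bounds the deleted weight.
\end{proof}

\subsection{Results for Normal Classes}

In this subsection $P=N(0,I_p)$, $p$ is large and $m\geq p^r$.

\begin{theorem}[Moment Matching]\label{thm:match}
Let $J=\lfloor\log m/\{20\log(3p+3)\}\rfloor$. There is a constant $J_0$, depending only on $r$, such that the following holds when $J\geq J_0$. With probability at least $4/5$, Algorithm~\ref{alg:match} returns a compression $\nu$ with
$$
D_r(\nu,P)\leq C\,J^{-1/4}\sqrt{\frac{p^r\log J}{m}}.
$$
\end{theorem}

\begin{proof}
Take $J_0\geq4r^2$, and put $\Lambda=3^JN$. Then $V\leq N\leq\Lambda\leq(3p+3)^J\leq m^{1/20}$. By (F1), $\E\|h\|_2^4\leq\Lambda^2$, and so $\E\|G-I_N\|_F^2\leq\Lambda^2/m$. Applying (F2) to each coordinate of $h$ gives $\E\sup_\chi\|(P_m-P)(\chi h)\|_2\leq CN\sqrt{V/m}$. By Markov's inequality, with probability at least $0.97$,
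\begin{equation}\label{eq:event}
\|G-I_N\|_F\leq\delta,\qquad\sup_{\chi\in\mathcal F}\|(P_m-P)(\chi h)\|_2\leq\delta,\qquad\max_j\|h(x_j)\|_2\leq Cm^{3/10},
\end{equation}
where $\delta=Cm^{-2/5}$.

\emph{The weights.} On the event \eqref{eq:event}, the vector $\zeta=G^{-1}e_1-e_1$ has norm at most $2\delta$. Thus $mw_j=1+\zeta^\top h(x_j)\geq1-Cm^{-1/10}>0$. Also $\nu h=GG^{-1}e_1=Ph$. So $\nu$ is a probability measure, and it agrees with $P$ on all polynomials of degree at most $J$.

For $\chi\in\mathcal F$, let $b_\chi=P(\chi h)$ and $\rho_\chi=\chi-b_\chi^\top h$. Then $\|b_\chi\|_2\leq1$ and $P\rho_\chi=0$. Therefore
\begin{equation}\label{eq:split}
(\nu-P)\chi=\nu\rho_\chi=P_m\rho_\chi+\zeta^\top\{(P_m-P)(\chi h)-(G-I_N)b_\chi\}.
\end{equation}
The last term has size at most $4\delta^2\leq Cm^{-4/5}$. This is within the claimed bound because $J\leq\log m$.

\emph{The residuals.} Let $\chi_i$ be the degree-$i$ Hermite component of $\chi$. Fact (F3) says that $2\sum_i(1-\cos^i\theta)\|\chi_i\|_{L^2}^2\leq r\theta/\pi$. Take $\theta=J^{-1/2}$, so that $\cos^i\theta\leq e^{-1/2}$ for $i>J$. This gives
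$$
P\rho_\chi^2=\sum_{i>J}\|\chi_i\|_{L^2}^2\leq\sigma^2:=r/\sqrt J\leq1/2.
$$
On the event \eqref{eq:event}, expanding the square gives $P_m\rho_\chi^2\leq\sigma^2+4\delta\leq2\sigma^2$. Since $\|G\|_{\text{op}}\leq2$, we also have
$$
\|\rho_\chi-\rho_{\chi'}\|_{L^2(P_m)}\leq\|\chi-\chi'\|_{L^2(P_m)}+\sqrt2\,\|\chi-\chi'\|_{L^2(P)}\leq4\|\chi-\chi'\|_{L^2((P_m+P)/2)}.
$$
By (F2), the residuals have covering numbers at most $(C/t)^{CV}$ in $L^2(P_m)$. They include the zero function. Let $\epsilon_1,\dots,\epsilon_m$ be independent random signs. For every sample satisfying \eqref{eq:event}, Dudley's inequality gives
$$
\E_\epsilon\sup_{\chi}\bigg|\frac1m\sum_j\epsilon_j\rho_\chi(x_j)\bigg|\leq\Delta:=C\sigma\sqrt{\frac{V\log(e/\sigma)}{m}}.
$$
Unconditionally, this supremum therefore exceeds $100\Delta$ with probability at most $0.04$. We may assume that $(400\Delta)^2\geq8\sigma^2/m$. Symmetrization for probabilities \citep[Lemma 2.3.7]{vdv96} then shows that $\sup_\chi|P_m\rho_\chi|>400\Delta$ with probability at most $0.16$. Combining this with \eqref{eq:event} and \eqref{eq:split} proves the theorem.
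\end{proof}

\begin{lemma}[Polynomial Features]\label{lem:features}
For every even $k\geq2$, the vector $\xi(x)$ in \eqref{eq:features} satisfies Assumption~\ref{as:moment} with $\eta=q^{-1/5}$ and $B=Ck^r$.
\end{lemma}

\begin{proof}
The blocks are independent, so $\E\xi\xi^\top=I_d$. Also $d^{-1/4}\leq\eta\leq1/2$ for large $p$. Let $\Pi$ have rank $j$, and put $f=\|\Pi\xi\|_2^2/j$. This is a polynomial of degree $2r$ with mean one. It is an average of terms $(v^\top\xi)^2$ with $\|v\|_2=1$, so (F1) gives $\|f\|_{L^2}\leq3^r$.

Condition on all blocks except the $i$th. Then $jf=x^{(i)\top}A_ix^{(i)}$, where $A_i\succeq0$ and $\|A_i\|_{\text{op}}\leq\prod_{i'\neq i}\|x^{(i')}\|_2^2$. This product has $L^2$ norm at most $Cq^{r-1}$. The conditional mean of $jf$ is $\tr A_i$, so $\|\tr A_i\|_{L^2}\leq3^rj$. The conditional variance is $2\|A_i\|_F^2\leq2\|A_i\|_{\text{op}}\tr A_i$. The Efron--Stein and Cauchy--Schwarz inequalities give
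\begin{equation}\label{eq:variance}
\Var f\leq\frac{Cq^{r-1}}{j}=\frac{Cd}{qj}.
\end{equation}
For $j\geq\eta^3d$, this is at most $C\eta^2$. For smaller $j$ we use $\Var f\leq9^r$. In both cases (F1) gives $\|f-1\|_{L^k}\leq k^r\sqrt{\Var f}$, which proves the lemma.
\end{proof}

\begin{lemma}[Sub-sampling]\label{lem:subsample}
We have $c\sqrt{p^r/m}\leq\E D_r(P_m,P)\leq C\sqrt{p^r/m}$.
\end{lemma}

\begin{proof}
The upper bound is (F2). For the lower bound, let $\xi_j=\xi(x_j)$ and $v=(md)^{-1/2}\sum_j\xi_j$. The law of $\xi$ is symmetric, so $\int\tanh(v^\top\xi)\,dP=0$ for every $v$. The function $\tanh$ has total variation two. Hence
$$
2\,\E D_r(P_m,P)\geq\E\,\frac1m\sum_j\tanh(v^\top\xi_j)=\E\tanh(Z+b),
$$
where $b=\|\xi_1\|_2^2/\sqrt{md}$ and $Z=(md)^{-1/2}\sum_{j\geq2}\xi_j^\top\xi_1$. Given $\xi_1$, the variable $Z$ is symmetric. The right side therefore equals $\frac12\E\{\tanh(Z+b)-\tanh(Z-b)\}$, whose integrand is nonnegative.

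We have $\E Z^2\leq1$. By this and \eqref{eq:variance} with $j=d$, the event that $|Z|\leq2$ and $b\geq\frac12\sqrt{d/m}$ has probability at least $1/2$. On that event the integrand is at least $c\sqrt{d/m}$.
\end{proof}

\section{Proofs of the Corollaries}

\begin{proof}[Proof of Corollary~\ref{cor:size}]
A sub-sample of size $Cp^r/\eps^2$ suffices. Conversely, Theorem~\ref{thm:main} bounds $D_r^*(p^r,P)$ below by a positive constant. So error at most $\eps\leq c$ requires $m>p^r$. If $m\geq p^{r+2a}$, then $m\geq p^r/\eps^2$. Otherwise $\ell\leq r+2a$, and \eqref{eq:main} gives the claim.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:nonnormal}]
(a) After an affine map, a log-concave $P$ has mean zero and covariance $I_p$. Its projections are again log-concave, with mean zero and identity covariance on their ranges. For such a vector $\Pi x$ of dimension $j$, \citet[Theorem 1.1]{guedon11} prove that $Z=\|\Pi x\|_2/\sqrt j-1$ satisfies
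$$
\mathbb P(|Z|\geq t)\leq C\exp\{-c\sqrt j\,\min(t^3,t)\},\qquad t\geq0.
$$
Thus $\|Z\|_{L^{2k}}\leq Ckj^{-1/6}$, and
$$
\big\|\,j^{-1}\|\Pi x\|_2^2-1\big\|_{L^k}=\|2Z+Z^2\|_{L^k}\leq Ck^2j^{-1/6}.
$$
The same bound holds on the sphere of radius $\sqrt p$. Indeed, write $x=\sqrt p\,z/\|z\|_2$ with $z\sim N(0,I_p)$. Then $\|\Pi x\|_2^2=\E(\|\Pi z\|_2^2\mid x)$, and Jensen's inequality applies.

In both cases Assumption~\ref{as:moment} holds with $d=p$, $\eta=p^{-1/9}$ and $B=Ck^2$. Take $k=2\lceil5\ell\rceil$, so that $m\leq\eta^{-k}$. Theorem~\ref{thm:general} gives
\begin{equation}\label{eq:Slogconcave}
S(\nu,P)\geq c\,\ell^{-19}\sqrt{p/m},
\end{equation}
and \eqref{eq:SD} completes the proof.

(b) For unit vectors $v$ we have $\|(v^\top x)^2\|_{L^k}\leq Cb^2k^2$. By the triangle inequality, Assumption~\ref{as:moment} holds with $\eta=1/2$ and $B=Cb^2k^2$. Apply Theorem~\ref{thm:general} with $k=2\lceil\log_2m\rceil$, and then \eqref{eq:SD}.
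\end{proof}

\begin{proof}[Proof of Corollaries~\ref{cor:loss} and~\ref{cor:l1}]
It is enough to show that $m\geq p$ and that $S(\nu,P)\leq C\eps$, for a compression $\nu$ of size $m$ and a distribution $P$ covered by \eqref{eq:Slogconcave}. To see this, note that the claim is immediate if $m\geq p^{1+2a}$. It follows from $m\geq p$ if $p$ is bounded in terms of $a$. In the remaining case it follows from \eqref{eq:Slogconcave}, since $\ell\leq1+2a$.

For Corollary~\ref{cor:loss}, we may assume that $P$ has mean zero and covariance $I_p$. Both losses satisfy $\{\lambda(zs)+\lambda(-zs)\}/z\to|s|$ uniformly in $s$ as $z\to\infty$. Hence
$$
\bigg|\int|v^\top x+t|\,d(\nu-P)\bigg|\leq\eps\int|v^\top x+t|\,dP\leq\eps\,(\|v\|_2+|t|).
$$
The first inequality shows that no hyperplane contains all the atoms, so $m\geq p$. Averaging over a normal intercept $t$ and using \eqref{eq:K} gives $S(\nu,P)\leq3\eps$.

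For Corollary~\ref{cor:l1}, the matrix $U$ is injective, so $m\geq p$. Let $P$ be uniform on the sphere of radius $\sqrt p$. Then $\int|v^\top x|\,dP=b_p\|v\|_2$, with $0<b_p\leq1$. Write the rows of $b_pU$ as $w_jx_j^\top$, with $w_j\geq0$ and $\|x_j\|_2=\sqrt p$. The hypothesis says that $\sum_jw_j|v^\top x_j|$ lies within a factor $1\pm\eps$ of $b_p\|v\|_2$. Averaging over unit vectors $v$ gives $|\sum_jw_j-1|\leq\eps$. Normalizing the weights yields a compression $\nu$ with
$$
\bigg|\int|v^\top x|\,d(\nu-P)\bigg|\leq4\eps\|v\|_2\qquad\text{for all }v.
$$
Let $z\sim N(0,I_p/p)$. On the sphere of radius $\sqrt p$ we have $z^\top x\sim N(0,1)$, so \eqref{eq:K} becomes
$$
K_\sigma(v^\top x)=\E|(v+\sqrt{\sigma+1}\,z)^\top x|-\E|(v+\sqrt\sigma\,z)^\top x|.
$$
Since $\E\|z\|_2\leq1$, it follows that $S(\nu,P)\leq10\eps$.
\end{proof}

\end{document}
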